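\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Equilibria of large random GNEPs]
{A volume condition for generalized Nash equilibria of large random polynomial games}
\author{Claude}
\date{Autonomous unpublished manuscript}


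\begin{abstract}
We study generalized Nash equilibrium problems with $N$ players, whose strategies lie in a cube $[-1,1]^\nu$ of fixed dimension and whose objectives are independent Gaussian (Kostlan) polynomials of a fixed degree $d\ge2$. Such games are typically nonconvex. Let $n=N\nu$, and let the feasible set $X$ be given by at most $e^n$ deterministic polynomial inequalities of degree at most $n$, shared or not. We prove that there is a constant $K=K(\nu)$ with the following property. If $\vol(X)\ge (K/\sqrt d)^n$, then the game has at least $\vol(X)(\sqrt d/K)^n$ exact pure equilibria, with probability tending to one as $N\to\infty$. This condition requires $d$ to be large. As a condition on the volume, it is optimal up to the value of $K$, even for linear constraints. When the only constraints are those of the cube, we prove that an equilibrium exists with probability tending to one for every $d\ge 2$.
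\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), both the objective and the feasible set of each player depend on what the other players do. We consider $N$ players with strategies $x_i\in\re^\nu$. Put $n\coloneqq N\nu$ and $x\coloneqq(x_1,\ldots,x_N)$, and let $x_{-i}$ be the tuple obtained by deleting $x_i$. The $i$th player solves
\begin{equation}\label{eq:GNEP}
\mbox{F}_i(x_{-i}):\ \left\{\begin{array}{cl}
\min\limits_{x_i\in\re^\nu} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_{i,j}(x_i,x_{-i})\ge0\quad (j=1,\ldots,m_i),
\end{array}\right.
\end{equation}
where all functions are polynomials. Let $X_i(x_{-i})$ be the feasible set of \eqref{eq:GNEP}, and let
\[
X\coloneqq\{x\in\re^n:\ g_{i,j}(x)\ge0\ \text{for all } i,j\}.
\]
A point $x\in X$ is a \emph{generalized Nash equilibrium} (GNE) if every $x_i$ is a global minimizer of $\mbox{F}_i(x_{-i})$. We call it \emph{interior} if all $g_{i,j}(x)>0$. The constraints are \emph{quasi-linear} if they have the form $A_ix_i\ge b_i(x_{-i})$ with constant matrices $A_i$.

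The classical existence theorems of Debreu \cite{Deb} and Rosen \cite{Ros} need convex strategy sets and objectives that are convex, or quasiconvex, in each player's own strategy. When the constraints are not shared, one also needs $X_i(x_{-i})$ to be nonempty for all choices of the others; see the survey \cite{FK}. A nonconvex game may have no equilibrium, and this has led to weaker solution concepts \cite{PS,JTZZ}. For polynomial games, the Moment-SOS methods in \cite{NT,NTZ} compute an equilibrium or detect nonexistence. For quasi-linear constraints, Choi, Nie, Tang and Zhong \cite{CNTZ} split the set of Karush-Kuhn-Tucker (KKT) points into branches and search every branch. Their method finds all GNEs when the KKT set is finite, which is true for generic data \cite{NRT}. They point out two difficulties. The number of branches grows quickly with the size of the game, and shared constraints often make the KKT set infinite.

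\subsection*{Contributions}
Genericity does not tell whether an equilibrium exists, since solvable games and unsolvable games can both fill open sets. This paper asks which case is typical for large games with given constraints, and in which branches the equilibria lie. We use the standard Gaussian measure on polynomials \cite{SS}:
\begin{equation}\label{eq:model}
f_i(x)=\sum_{\alpha\in\N^n,\,|\alpha|\le d}\binom d\alpha^{1/2}c_{i,\alpha}\,x^\alpha,
\qquad \binom d\alpha\coloneqq\frac{d!}{\alpha!\,(d-|\alpha|)!},
\end{equation}
where the $c_{i,\alpha}$ are independent standard normal variables. The integers $d\ge2$ and $\nu\ge1$ are fixed. \emph{With high probability} means with probability tending to one as $N\to\infty$. These games are far from convex: at any given point, the probability that all $N$ Hessians $\nabla^2_{x_i}f_i$ are positive semidefinite is at most $2^{-N}$.

The constraints are not random, and they may change arbitrarily with $N$. We require only the following.

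\begin{assumption}\label{as:main}
For all $x\in X$ and all $i$, the set $X_i(x_{-i})$ is contained in $B\coloneqq[-1,1]^\nu$. There are at most $e^n$ polynomials $g_{i,j}$, and each of them is nonzero and has degree at most $n$.
\end{assumption}

For the objectives \eqref{eq:model}, our results are as follows.
\begin{itemize}
\item Volume alone gives existence. There is a constant $K=K(\nu)$ such that, under Assumption~\ref{as:main}, the condition
\[
\vol(X)^{1/n}\ge K/\sqrt d
\]
implies that there are at least $\vol(X)(\sqrt d/K)^n$ interior GNEs with high probability (Theorem~\ref{thm:main}). The set $X$ need not be convex or connected. Since $\vol(X)\le2^n$, the condition needs $d\ge K^2/4$.

\item The order $d^{-1/2}$ is optimal. There are unshared linear constraints with $\vol(X)^{1/n}=1/(2\sqrt{\nu d})$ for which there is no GNE with high probability. If the distance from $X$ to the origin is of order $\sqrt n$, the above number of interior GNEs is also optimal up to the value of $K$ (Theorem~\ref{thm:upper}).

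\item For quasi-linear constraints that satisfy the hypotheses of the first item, \emph{every} branch of \cite{CNTZ} contains a GNE with high probability. One can be found in a finite set that is described without multipliers, even if constraints are shared (Corollary~\ref{cor:branch}).

\item If $X_i(x_{-i})=B$ for all $i$, an equilibrium exists with high probability for \emph{every} degree $d\ge2$ (Theorem~\ref{thm:box}). This includes nonconvex quadratic games.
\end{itemize}

These conclusions differ from those for finite games. With independent, identically and continuously distributed payoffs, a large finite game has a pure equilibrium with probability about $1-1/e$ \cite{Dre,RS}. The probability tends to one if approximate equilibria are accepted \cite{PT}. Expected numbers of mixed equilibria are studied in \cite{McL}.

The closest results for polynomials are those of Wschebor \cite{Wsc} and Subag \cite{Sub23}. They show that the number of real zeros of a large Gaussian system on the whole sphere is concentrated. Their proofs use rotation invariance of the domain. On an arbitrary set $X$, typical pairs of points can be correlated, and the ratio of the second moment to the squared first moment can be exponentially large. Our main step is to find a large subset of $X$ and a conditioning for which this ratio tends to one. We choose the subset by maximizing a potential, in the spirit of the passage to spread families in \cite{ALWZ}. Conditioning on low order Taylor terms at a center comes from the theory of spherical spin glasses \cite{Sub17}. For random linear inequalities, arbitrary large subsets of the discrete cube were treated by Talagrand \cite{Tal}.

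Section~\ref{sec:pre} collects notation and Gaussian estimates. Section~\ref{sec:loc} constructs the subset and the conditioning. Section~\ref{sec:main} proves the volume theorem and its optimality. Section~\ref{sec:box} treats the cube in all degrees. Section~\ref{sec:con} discusses limitations and open questions.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
The $n$ coordinates of $x$ are labeled by $\ell=(i,a)$, with $1\le i\le N$ and $1\le a\le\nu$. When $\ell$ and $i$ occur in the same term, $i$ is the player who owns $\ell$. Let
\[
F_\ell(x)\coloneqq\partial f_i(x)/\partial x_\ell,\qquad F\coloneqq(F_\ell)_\ell,\qquad
\eps\coloneqq e^{-n^4},\qquad \delta\coloneqq e^{-n^3}.
\]
All inequalities are claimed for large $N$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on fixed parameters such as $d$ and $\nu$. They are uniform in the points and sets under consideration. The constants $C_1,C_2,C_3,A,K_0,K_1,K$ depend only on $\nu$.

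Let $\sigma$ be the uniform probability measure on the unit sphere $S^n\subseteq\re^{n+1}$, and let $u(x)\coloneqq(1,x)/\|(1,x)\|$. The map $u$ has Jacobian $\|(1,x)\|^{-n-1}$. Stirling's formula and $\sqrt{2\pi e}<5$ give
\begin{equation}\label{eq:vol}
dx\le5^n\,d\sigma(u(x))\ \text{ on } B^N,\qquad
\vol\{\|x\|\le t\sqrt n\}\le(5t)^n .
\end{equation}
For a two-dimensional subspace $P\subseteq\re^{n+1}$, the variable $\dist(u,P)^2$ has the beta distribution with parameters $(n-1)/2$ and $1$. Hence
\begin{equation}\label{eq:tube}
\vol\{x\in B^N:\dist(u(x),P)\le t\}\le5^nt^{n-1}.
\end{equation}

\subsection{Expansion in a player's own strategy}
A \emph{Gaussian form} of degree $e$ is a centered Gaussian homogeneous polynomial on $\re^{n+1}$ with covariance $\langle u,u'\rangle^e$. Put $R_i=R_i(x)\coloneqq(1+\|x_{-i}\|^2)^{1/2}$. Let $u_i(x)\in S^n$ be obtained from $(1,x)$ by setting $x_i$ to zero and dividing by $R_i$.

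The covariance of $f_i$ is $(1+x^Ty)^d$. Expanding it, we can write
\[
f_i(z,x_{-i})=\sum_{\alpha\in\N^\nu,\,|\alpha|\le d}\binom d\alpha^{1/2}R_i^{d-|\alpha|}\,\xi_{i,\alpha}(x)\,z^\alpha,
\qquad \xi_{i,\alpha}(x)\coloneqq G_{i,\alpha}(u_i(x)),
\]
with independent Gaussian forms $G_{i,\alpha}$ of degree $d-|\alpha|$. Their monomials that involve the $i$th block are auxiliary, and do not affect $f_i$. For fixed $x$, the $\xi_{i,\alpha}(x)$ are independent standard normal variables. For $\ell=(i,a)$, we abbreviate $G_{i,e_a}$ and $\xi_{i,e_a}$ to $G_\ell$ and $\xi_\ell$. Then
\begin{equation}\label{eq:expand}
\begin{gathered}
\frac{f_i(z,x_{-i})-f_i(0,x_{-i})}{\sqrt d\,R_i^{d-1}}=\sum_{a=1}^\nu\xi_{i,e_a}(x)z_a+h_i(z;x),\\
h_i(z;x)\coloneqq d^{-1/2}\sum_{|\alpha|\ge2}\binom d\alpha^{1/2}R_i^{1-|\alpha|}\xi_{i,\alpha}(x)z^\alpha .
\end{gathered}
\end{equation}
The normalized partial derivatives are
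\[
\Phi_\ell(x)\coloneqq\frac{F_\ell(x)}{\sqrt d\,R_i^{d-1}}=\xi_\ell(x)+\frac{\partial h_i}{\partial z_a}(x_i;x).
\]

\subsection{From approximate zeros to exact zeros}
Let $\mc E$ be the event that all $|c_{i,\alpha}|\le n$. It holds with high probability. On $\mc E$, all partial derivatives of the $f_i$ of order at most three are bounded by $n^{O(1)}$ on $[-2,2]^n$.

For a set $L$ of coordinates, we call $x$ \emph{$L$-correctable} if there is a point $x^*$ with $\|x^*-x\|\le\delta$, $x^*_\ell=x_\ell$ for $\ell\notin L$, and $F_\ell(x^*)=0$ for $\ell\in L$.

\begin{lemma}\label{lm:exact}
For all $x\in B^N$ and all nonempty $L$,
\[
\pr\Big(\mc E,\ \max_{\ell\in L}|\Phi_\ell(x)|\le\eps,\ x\text{ is not $L$-correctable}\Big)\le e^{-n^2}\eps^{|L|}.
\]
\end{lemma}
\begin{proof}
Let $M\coloneqq(\partial F_\ell/\partial x_{\ell'}(x))_{\ell,\ell'\in L}$, and let $D_0=1,D_1,D_2,\ldots$ be its leading principal minors. The coefficient of $x_\ell^2$ in $f_i$ enters $M$ only in the entry $M_{\ell\ell}$, as a normal summand of variance at least $4$. If $D_{j-1}\ne0$, the ratio $D_j/D_{j-1}$ is the $j$th diagonal entry plus a function of the other entries. Thus it has absolute value at most $t$ with probability at most $t$. Taking $t=e^{-2n^2}$, we get
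\[
\pr(|\det M|\le e^{-2n^3})\le ne^{-2n^2}.
\]
The coefficient of $x_\ell$ in $f_i$ is a summand of $F_\ell$ with variance $d$. It enters neither $M$ nor any other component of $F$. So, given $M$, the event $\max_{\ell\in L}|\Phi_\ell(x)|\le\eps$ has probability at most $(n^d\eps)^{|L|}$. The product of the two bounds is at most $e^{-n^2}\eps^{|L|}$.

Now suppose that $\mc E$ holds, $|\det M|>e^{-2n^3}$ and $\max_{\ell\in L}|\Phi_\ell(x)|\le\eps$. Then $\|M^{-1}\|\le\|M\|^{|L|-1}/|\det M|\le e^{3n^3}$. Keep the coordinates outside $L$ fixed, and consider the map $y_L\mapsto y_L-M^{-1}F_L(y)$ on the ball of radius $e^{-4n^3}$ about $x_L$. Its Lipschitz constant is at most $1/2$, and it moves the center by at most $e^{3n^3}n^{O(1)}\eps$. Hence it has a fixed point, and $x$ is $L$-correctable.
\end{proof}

\subsection{Estimates at two points}
Let $\varphi_\rho$ be the density of two standard normal variables with correlation $\rho$. Its explicit formula gives
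\begin{equation}\label{eq:ratio}
\varphi_\rho(a,b)\le\varphi_0(a,b)\exp\big(|\rho|(1+a^2+b^2)\big)\qquad(|\rho|\le1/2).
\end{equation}
For two points $x,y$, let $\Delta$ be the sine of the angle between $u(x)$ and $u(y)$. Define $\Delta_i$ in the same way from $u_i(x)$ and $u_i(y)$, and put
\[
\vs_i\coloneqq\max\{\eps,\min\{1,\sqrt d\,\Delta_i\}\}.
\]
If $x,y\in B^N$ and $\|x\|^2,\|y\|^2\ge n/d$, then
\begin{equation}\label{eq:close}
\|u_i(x)-u(x)\|=O(n^{-1/2}),\qquad\Delta_i=\Delta+O(n^{-1/2}).
\end{equation}

\begin{lemma}\label{lm:two}
Condition on all $G_{i,\alpha}$ with $|\alpha|\ge2$. Then the pairs $(\Phi_\ell(x),\Phi_\ell(y))$ are independent for different $\ell$, and
\[
\pr(|\Phi_\ell(x)|\le\eps)\le\eps,\qquad
\pr(|\Phi_\ell(x)|\le\eps,\,|\Phi_\ell(y)|\le\eps)\le2\eps^2/\vs_i .
\]
\end{lemma}
\begin{proof}
The pair is a translate of $(\xi_\ell(x),\xi_\ell(y))$. This gives the independence and the first bound. The correlation $\rho$ of the pair satisfies
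\[
1-\rho^2=1-(1-\Delta_i^2)^{d-1}\ge\tfrac14\min\{1,d\Delta_i^2\}.
\]
Since $\varphi_\rho\le(2\pi)^{-1}(1-\rho^2)^{-1/2}$, the second bound follows when $\vs_i>\eps$. When $\vs_i=\eps$, it follows from the first one.
\end{proof}

\begin{lemma}\label{lm:angular}
Fix an integer $b\ge1$. Let $\Pi_1,\ldots,\Pi_r$ be orthogonal projections of corank $b$ in $\re^{rb}$. Suppose that each unit vector $\omega$ satisfies $\|\Pi_j\omega\|\ge1/2$ for all but at most one $j$. For large $r$, the average of $\prod_j\|\Pi_j\omega\|^{-b}$ over the unit sphere is at most $3^{rb}$.
\end{lemma}
\begin{proof}
The product is at most $2^{rb}\sum_j\|\Pi_j\omega\|^{-b}$. Each $\|\Pi_j\omega\|^2$ has the beta distribution with parameters $(r-1)b/2$ and $b/2$. Its moment of order $-b/2$ tends to one as $r\to\infty$.
\end{proof}

\section{Localization of the feasible set}\label{sec:loc}

This section shows that every set of positive volume has a large subset whose points, seen from a suitable center, lie in nearly orthogonal directions. For a center $m\in S^n$, write
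\[
u(x)=\cos\theta_x\,m+\sin\theta_x\,w_x,\qquad\tau(x,y)\coloneqq\langle w_x,w_y\rangle,
\]
where $\theta_x\in[0,\pi]$ and $w_x$ is a unit vector orthogonal to $m$.

\subsection{The choice of a center}

\begin{lemma}\label{lm:loc}
Fix $A\ge1$. For every Borel set $Y\subseteq B^N$ of positive volume, there are $m\in S^n$, $\theta\in(0,\pi)$ and a Borel set $Y'\subseteq Y$ with the following properties. Let $\mu$ be the uniform probability measure on $Y'$, and put
\[
U\coloneqq d\sin^2\theta,\qquad\Psi(t)\coloneqq\frac{t^2}{A+U(1-t^2)} .
\]
\begin{enumerate}
\item[(i)] We have $|\theta_x-\theta|\le\pi/n$ on $Y'$, and $\vol(Y)\le O(n)e^{n}\vol(Y')$.
\item[(ii)] For all $y\in Y'$ and $t\in(0,1]$,
\[
\mu\{x:|\tau(x,y)|\ge t\}\le O(n)\exp\Big(-n\frac{AU}{A+U}\Psi(t)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(r)\coloneqq A/(A+dr)$. Choose $m\in S^n$ to maximize the continuous function
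\[
\mc I(m)\coloneqq\int_Y\exp\big(n\,\psi(1-\langle u(x),m\rangle^2)\big)\,dx .
\]
Divide $[0,\pi]$ into $n$ equal intervals. For one of them, the set $Y'$ of all $x\in Y$ with $\theta_x$ in this interval contributes at least $\mc I(m)/n$. Let $\theta$ be the midpoint of the interval. Since $\psi$ is Lipschitz,
\begin{equation}\label{eq:Im}
\vol(Y)\le\mc I(m)\le O(n)\,e^{n\psi(\sin^2\theta)}\vol(Y').
\end{equation}
This proves (i), because $\psi\le1$.

For (ii), fix a sign, and let $m'$ be the unit vector in the direction of
$\cos\theta\,m\pm t\sin\theta\,w_y$. If $x\in Y'$ and $\pm\tau(x,y)\ge t$, then
\[
\langle\cos\theta\,m+\sin\theta\,w_x,\,m'\rangle\ge(\cos^2\theta+t^2\sin^2\theta)^{1/2}.
\]
Hence $1-\langle u(x),m'\rangle^2\le(1-t^2)\sin^2\theta+O(1/n)$. As $\psi$ is decreasing and $m$ is a maximizer,
\[
\vol\{x\in Y':\pm\tau(x,y)\ge t\}\;e^{n\psi((1-t^2)\sin^2\theta)-O(1)}\le\mc I(m')\le\mc I(m).
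\]
Combine this with \eqref{eq:Im} and the identity
\[
\psi((1-t^2)\sin^2\theta)-\psi(\sin^2\theta)=\frac{AU}{A+U}\Psi(t).\qedhere
\]
\end{proof}

\subsection{Removing the low order terms}
Let $u^\perp$ denote the component of $u$ orthogonal to $m$. A Gaussian form $G$ of degree $e$ is a sum of independent parts $G^{(0)},\ldots,G^{(e)}$, where $G^{(j)}$ has degree $j$ in $u^\perp$ and has covariance
\[
\binom ej\big(\langle u,m\rangle\langle u',m\rangle\big)^{e-j}\langle u^\perp,u'^\perp\rangle^j .
\]
Put $G^{\rm low}\coloneqq G^{(0)}+G^{(1)}+G^{(2)}$ and $G^{\rm res}\coloneqq G-G^{\rm low}$. The correlations of $G^{\rm res}$ are controlled by the same function $\Psi$ that appears in Lemma~\ref{lm:loc}.

\begin{lemma}\label{lm:res}
In Lemma~\ref{lm:loc}, suppose that $A\ge66$, $U\ge2A$, and $\|x\|^2\ge n/d$ on $Y$. Let $G$ be a Gaussian form of degree $d-1$ or $d-2$. For $x,y\in Y'$ and all $i$, the following hold.
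\begin{enumerate}
\item[(i)] The variance of $G^{\rm res}(u_i(x))$ lies in $[1/2,1]$.
\item[(ii)] Suppose $\tau=\tau(x,y)$ satisfies $U(1-\tau^2)\ge A$. Let $\rho$ be the correlation of $G^{\rm res}(u_i(x))$ and $G^{\rm res}(u_i(y))$. Then $\rho=O(n^{-6/5})$ if $|\tau|\le n^{-2/5}$, and $|\rho|\le66\Psi(\tau)\le1/2$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e=\deg G$ and $p=\|u_i(x)^\perp\|^2$. By \eqref{eq:close}, $p=U/d+O(n^{-1/2})$. Let $J_x$ be binomial with parameters $e$ and $p$. Since $d\ge U\ge132$,
\[
\E\frac1{J_x+1}\le\frac1{(e+1)p}\le\frac2U .
\]
The variance in (i) equals $\pr(J_x\ge3)$, which is at least $1-6/U\ge1/2$.

For $0\le t<1$ and $j\ge3$, we have $t^{j-3}(1-t)\le1/(j-2)\le4/(j+1)$. Therefore
\[
\sum_{j\ge3}\pr(J_x=j)\,t^j\le\frac{8t^3}{U(1-t)}\le\frac{16t^3}{U(1-t^2)} .
\]
Let $\tau_i$ be the cosine of the angle between $u_i(x)^\perp$ and $u_i(y)^\perp$. The covariance in (ii) has absolute value at most
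\[
\sum_{j\ge3}\big(\pr(J_x=j)\pr(J_y=j)\big)^{1/2}|\tau_i|^j.
\]
The Cauchy-Schwarz inequality and (i) give $|\rho|\le32|\tau_i|^3/(U(1-\tau_i^2))$. Moreover, $\tau_i=\tau+O(n^{-1/2})$ and $1-\tau^2\ge A/d$. This proves the claim for $|\tau|\le n^{-2/5}$. For larger $|\tau|$, we obtain
\[
|\rho|\le\frac{33\tau^2}{U(1-\tau^2)}\le66\Psi(\tau)\le\frac{33}A.\qedhere
\]
\end{proof}

\section{Equilibria under a volume condition}\label{sec:main}

\subsection{Equilibria near a prescribed set}
We look for points where $F$ vanishes and every player's objective happens to be convex on the whole cube $B$. Such a point is a GNE for all constraints that satisfy Assumption~\ref{as:main} and leave it feasible.

\begin{prop}\label{pr:hit}
There is a constant $K_0=K_0(\nu)$ with the following property. Let $Y\subseteq B^N$ be a Borel set with $\vol(Y)\ge(K_0/\sqrt d)^n$. With probability $1-o(1)$, uniformly in $Y$, there is a point $x^*$ within distance $\delta$ of a point of $Y$ such that $F(x^*)=0$ and every $f_i(\cdot,x^*_{-i})$ is strictly convex on $B$.
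\end{prop}
\begin{proof}
Let $\Lambda\coloneqq\{(i,\alpha):|\alpha|\in\{1,2\}\}$, so that $|\Lambda|\le2\nu n$. We use the constants
\begin{gather*}
C_1\coloneqq8\nu((\nu+1)^2+2),\qquad C_2\coloneqq(2\pi)^\nu e^{C_1/2},\qquad C_3\coloneqq2\nu+2C_1,\\
A\coloneqq264\,C_3,\qquad K_1\coloneqq50\,C_2^2\sqrt A,\qquad K_0\coloneqq3K_1 .
\end{gather*}

\emph{Step 1: localization.}
Remove from $Y$ all points with $\|x\|^2<n/d$. By \eqref{eq:vol}, at least half of the volume remains. Apply Lemma~\ref{lm:loc} to the remaining set. Since $e<3$, we get
\begin{equation}\label{eq:Yvol}
\vol(Y')\ge(K_1/\sqrt d)^n .
\end{equation}
On the other hand, \eqref{eq:tube} gives $\vol(Y')\le5^n(\sin\theta+\pi/n)^{n-1}$. It follows that $U\ge K_1^2/36\ge2A$. Thus Lemma~\ref{lm:res} applies.

\emph{Step 2: a weighted count.}
Let $\mc F$ be the $\sigma$-algebra generated by all $G_\lambda^{\rm low}$ with $\lambda\in\Lambda$ and all $G_{i,\alpha}$ with $|\alpha|\ge3$. For $\lambda\in\Lambda$ and $x\in Y'$, write
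\[
\xi_\lambda(x)=\xi^{\rm low}_\lambda(x)+b_\lambda(x)\zeta_\lambda(x),\qquad1/2\le b_\lambda(x)^2\le1.
\]
Here $b_\lambda(x)$ is deterministic, and the $\zeta_\lambda(x)$ are independent standard normal variables that are independent of $\mc F$. Call $x$ \emph{good} if
\[
\sum_{\lambda\in\Lambda}\xi_\lambda^{\rm low}(x)^2\le2|\Lambda|,\qquad|\xi_{i,\alpha}(x)|\le\log n\ \text{ whenever }|\alpha|\ge3 .
\]
This event belongs to $\mc F$ and has probability $1-o(1)$. Let $T_x$ be the event that, for all indices,
\[
\xi_{i,2e_a}(x)\in[\nu,\nu+1],\qquad\xi_{i,e_a+e_{a'}}(x)\in[0,1]\ \ (a\ne a'),\qquad|\Phi_\ell(x)|\le\eps .
\]
Suppose that $x$ is good and $T_x$ holds. Then $\nabla h_i(x_i;x)=O(n^{-1/2})$ by \eqref{eq:expand}, so $|\xi_\lambda(x)|\le\nu+1$ for all $\lambda\in\Lambda$. Hence
\begin{equation}\label{eq:zeta}
\sum_{\lambda\in\Lambda}\zeta_\lambda(x)^2\le4\big((\nu+1)^2+2\big)|\Lambda|\le C_1n .
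\end{equation}
Given $\mc F$, the event $T_x$ says that $(\xi_\lambda(x))_{\lambda\in\Lambda}$ lies in a set of volume $(2\eps)^n$. By \eqref{eq:zeta}, for good $x$,
\begin{equation}\label{eq:px}
p_x\coloneqq\pr(T_x\mid\mc F)\ge(\eps/C_2)^n .
\end{equation}
Define
\[
Z\coloneqq\int\frac{\one[x\text{ is good}]\,\one[T_x]}{p_x}\,d\mu(x).
\]
Then $\E Z=1-o(1)$. We write $\E Z^2$ as an integral over pairs $(x,y)$ and show that it is at most $1+o(1)$.

\emph{Step 3: pairs with $U(1-\tau^2)\ge A$.}
Let $\bar\rho$ be the largest absolute correlation of a pair $(\zeta_\lambda(x),\zeta_\lambda(y))$. These pairs are independent for different $\lambda$. For good $x$ and $y$, \eqref{eq:ratio} and \eqref{eq:zeta} give
\[
\pr(T_x\cap T_y\mid\mc F)\le p_xp_y\,e^{C_3n\bar\rho}.
\]
By Lemma~\ref{lm:res}, the pairs with $|\tau|\le n^{-2/5}$ contribute at most $1+o(1)$.

For the other pairs, $e^{C_3n\bar\rho}\le e^{An\Psi(\tau)/4}$ and $\Psi(\tau)\ge z_0\coloneqq n^{-4/5}/(A+d)$. The function $\Psi$ increases with $|\tau|$, and $U\ge A$. So Lemma~\ref{lm:loc}(ii) gives
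\[
\mu\{x:\Psi(\tau(x,y))\ge z\}\le O(n)e^{-Anz/2}\qquad(z>0).
\]
Integrating this tail bound, we see that these pairs contribute at most $O(n)e^{-Anz_0/4}=o(1)$.

\emph{Step 4: pairs with $U(1-\tau^2)<A$.}
For fixed $x$, let $Y_x$ be the set of such $y\in Y'$. Here we do not condition on $\mc F$. By \eqref{eq:px} and Lemma~\ref{lm:two}, these pairs contribute at most
\begin{equation}\label{eq:near}
\frac{(2C_2^2)^n}{\vol(Y')}\ \sup_{x\in Y'}\int_{Y_x}\prod_{i=1}^N\vs_i^{-\nu}\,dy .
\end{equation}
For $y\in Y_x$, the distance from $u(y)$ to the span of $m$ and $w_x$ is at most $2\sqrt{A/d}$. If $\sqrt d\,\Delta\ge1$, then all $\vs_i\ge1/2$ by \eqref{eq:close}. By \eqref{eq:tube}, such $y$ contribute at most $10^n(2\sqrt{A/d})^{n-1}$ to the integral.

If $\sqrt d\,\Delta<1$, write $u(y)=\cos\vartheta\,u(x)+\sin\vartheta\,\omega$, with a unit vector $\omega\perp u(x)$ and $\Delta=\sin\vartheta$. Let $\Pi_i$ project onto the orthogonal complement of the span of $u(x)$ and the coordinate axes of player $i$. Then $\Delta_i\ge\|\Pi_iu(y)\|=\Delta\|\Pi_i\omega\|$, so
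\[
\vs_i\ge\max\{\eps,\sqrt d\sin\vartheta\}\,\|\Pi_i\omega\| .
\]
Let $\omega_i$ be the $i$th block of $\omega$. Since $\langle\omega,u_i(x)\rangle=-\omega_i^Tx_i/R_i$,
\[
\|\Pi_i\omega\|^2=1-\|\omega_i\|^2-(\omega_i^Tx_i)^2/R_i^2\ge1-\tfrac32\|\omega_i\|^2 .
\]
At most one block has $\|\omega_i\|^2>1/2$. Hence Lemma~\ref{lm:angular} applies in the $n$-dimensional space orthogonal to $u(x)$, with $b=\nu$. Under $\sigma$, the vector $\omega$ is uniform and independent of $\vartheta$, and $\vartheta$ has density at most $\sqrt n\sin^{n-1}\vartheta$. By \eqref{eq:vol}, this part of the integral is at most
\[
15^n\sqrt n\int_0^\pi\frac{\sin^{n-1}\vartheta\,d\vartheta}{\max\{\eps,\sqrt d\sin\vartheta\}^n}
\le\Big(\frac{15}{\sqrt d}\Big)^nO\big(\sqrt n\log(1/\eps)\big).
\]
As $\log(1/\eps)=n^4$, the whole integral in \eqref{eq:near} is at most $(21\sqrt{A/d})^n$. By \eqref{eq:Yvol}, the quantity \eqref{eq:near} is at most $(42/50)^n$.

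\emph{Step 5: the exact point.}
We have shown that $Z\to1$ in $L^2$. Let $L$ be the set of all coordinates, and let $Z'$ be the part of $Z$ that comes from points that are not $L$-correctable. Lemma~\ref{lm:exact} and \eqref{eq:px} give $\E[Z'\one_{\mc E}]\le C_2^ne^{-n^2}$. So, with high probability, $\mc E$ holds and there is a good, $L$-correctable $x\in Y'$ for which $T_x$ holds. Let $x^*$ be its correction.

The quadratic part of $h_i(\cdot;x)$ has Hessian equal to $\sqrt{d-1}/R_i$ times the matrix with diagonal entries $\sqrt2\,\xi_{i,2e_a}(x)$ and off-diagonal entries $\xi_{i,e_a+e_{a'}}(x)$. By diagonal dominance, the eigenvalues of this matrix are at least one. The Hessian of the remaining terms is $O(n^{-1}\log n)$ on $B$. Thus the Hessian of $f_i(\cdot,x_{-i})$ has eigenvalues at least one on $B$. Replacing $x$ by $x^*$ changes it by at most $n^{O(1)}\delta$, so it remains positive definite.
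\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{thm:main}
For every $\nu\ge1$, there is a constant $K=K(\nu)$ such that the following holds for every fixed $d\ge2$. Suppose that the objectives are given by \eqref{eq:model}, Assumption~\ref{as:main} holds, and
\begin{equation}\label{eq:cond}
\vol(X)\ge(K/\sqrt d)^n .
\end{equation}
Then, with high probability, the GNEP \eqref{eq:GNEP} has at least $\vol(X)(\sqrt d/K)^n$ interior GNEs. The convergence of the probability is uniform over all such constraints.
\end{theorem}
\begin{proof}
Let $K\coloneqq2K_0$. Let $X^\circ$ be the set of all $x$ such that every $g_{i,j}$ is positive on the closed ball of radius $\delta$ about $x$. We first show that $\vol(X^\circ)\ge\vol(X)/2$.

Let $\|g\|$ be the maximum of $|g|$ on $[-2,2]^n$. If $x\in X\setminus X^\circ$, then some $g=g_{i,j}$ has a zero within distance $\delta$ of $x$. Markov's inequality for derivatives of polynomials gives $|g(x)|\le n^3\delta\|g\|$. The Remez inequality of \cite{BG} says that
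\[
\|g\|\le\big(4n\cdot4^n/\vol(E)\big)^{\deg g}\sup_E|g|
\]
for every $E\subseteq[-2,2]^n$ of positive volume. It follows that
\[
\vol(X\setminus X^\circ)\le e^n\cdot4n\cdot4^n(n^3\delta)^{1/n}=e^{-n^2+O(n)}\le\vol(X)/2 .
\]

Put $v_0\coloneqq(K_0/\sqrt d)^n$, so that $\vol(X)\ge2^nv_0$. Using hyperplanes orthogonal to the first coordinate axis, cut $X^\circ$ into consecutive pieces of volume $v_0$ and one smaller remainder. Each piece has width at least $2^{1-n}v_0>2\delta$. Keep every second piece. We obtain at least $\vol(X)/(5v_0)$ pieces whose mutual distances exceed $2\delta$.

For each piece, the conclusion of Proposition~\ref{pr:hit} fails with probability $o(1)$. The expected fraction of failures is therefore $o(1)$. With high probability, at least half of the pieces give a point $x^*$. These points are distinct, and their number is at least
\[
\vol(X)/(10v_0)\ge\vol(X)(\sqrt d/K)^n.
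\]
At each of them, all $g_{i,j}(x^*)>0$ and $x_i^*$ minimizes $f_i(\cdot,x_{-i}^*)$ over $B\supseteq X_i(x^*_{-i})$. Hence they are interior GNEs.
\end{proof}

\begin{example}
Suppose that Assumption~\ref{as:main} holds and $X$ contains a cube whose side $v>0$ does not depend on $N$. For every fixed $d>(K/v)^2$, there are exponentially many GNEs with high probability. For instance, the constraints $0\le x_\ell\le1$ and the shared constraint $\sum_\ell x_\ell\le n/4$ allow $v=1/4$. Within the limits of Assumption~\ref{as:main}, one may give each player any further constraints that hold on $[0,1/4]^n$, and the same bound on $d$ suffices.
\end{example}

Now consider quasi-linear constraints $A_ix_i\ge b_i(x_{-i})$. A branch in \cite{CNTZ} is labeled by $J=(J_1,\ldots,J_N)$, where the rows of the submatrix $A_{i,J_i}$ form a basis of the row space of $A_i$. The branch $\mc K_J$ consists of all $x\in X$ that satisfy the KKT conditions with the partial Lagrange multiplier expressions
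\[
\lambda_{i,J_i}(x)=(A_{i,J_i}A_{i,J_i}^T)^{-1}A_{i,J_i}\nabla_{x_i}f_i(x),
\]
the other multipliers being zero. Put $\mc K_0\coloneqq\{x\in X:F(x)=0\}$.

\begin{corollary}\label{cor:branch}
Under the hypotheses of Theorem~\ref{thm:main}, the set $\mc K_0$ is almost surely finite, and with high probability it contains at least $\vol(X)(\sqrt d/K)^n$ GNEs. For quasi-linear constraints, these GNEs belong to every branch $\mc K_J$.
\end{corollary}
\begin{proof}
The constant term of $F$ has a density and is independent of the other terms. By Sard's theorem, all real zeros of $F$ are almost surely nondegenerate. They then form a discrete semialgebraic set, which is finite. Interior GNEs lie in $\mc K_0$. All $\lambda_{i,J_i}$ vanish on $\mc K_0$, so $\mc K_0\subseteq\mc K_J$.
\end{proof}

\subsection{Optimality of the volume condition}

\begin{theorem}\label{thm:upper}
Fix $d\ge2$ and $\nu\ge1$, and let the objectives be given by \eqref{eq:model}.
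\begin{enumerate}
\item[(i)] Fix $r>0$. Suppose that $X\subseteq B^N$ and $\|x\|\ge r\sqrt n$ on $X$. With high probability, there are at most $\vol(X)(\sqrt{\nu d}/r)^n$ interior GNEs.
\item[(ii)] There are linear constraints that satisfy Assumption~\ref{as:main} for large $N$, with $\vol(X)=(2\sqrt{\nu d})^{-n}$, for which there is no GNE with high probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $p_{F(x)}$ be the density of the nondegenerate Gaussian vector $F(x)$. The zeros of $F$ are almost surely nondegenerate, so the Kac-Rice formula \cite[Theorem~6.2]{AW} gives
\[
\E|\mc K_0|=\int_Xp_{F(x)}(0)\,\E\big[\,|\det\nabla F(x)|\ \big|\ F(x)=0\big]\,dx .
\]
By conditioning as in Lemma~\ref{lm:two}, we get $p_{F(x)}(0)\le\prod_\ell(2\pi dR_i^{2d-2})^{-1/2}$. Differentiating $(1+x^Ty)^d$ shows that $\partial F_\ell/\partial x_{\ell'}(x)$ has variance
\[
d(d-1)R_i^{2d-4}\big(1+\one[\ell=\ell']+O(1/n)\big).
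\]
Hence $\E\|\nabla F_\ell(x)\|^2\le nd^2R_i^{2d-4}$. Given $F(x)=0$, the rows $\nabla F_\ell(x)$ are centered Gaussian and satisfy the same bound. The rows of different players remain independent.

A centered Gaussian vector $g$ satisfies $(\E\|g\|^\nu)^{1/\nu}\le(\nu\,\E\|g\|^2)^{1/2}$. Use Hadamard's inequality, and then H\"older's inequality for the $\nu$ rows of each player. This yields
\begin{equation}\label{eq:first}
\E|\mc K_0|\le\int_X\prod_\ell\Big(\frac{\nu nd}{2\pi R_i^2}\Big)^{1/2}dx\le\vol(X)\Big(\frac{\sqrt{\nu d}}{2r}\Big)^n .
\end{equation}
The bound in (i) therefore fails with probability at most $2^{-n}$.

(ii) Put $v\coloneqq1/(2\sqrt{\nu d})<1/2$. With indices modulo $N$, give player $i$ the constraints
\[
x_i\in B,\qquad x_{i+1}\in[\tfrac12,\tfrac12+v]^\nu .
\]
The second group corresponds to zero rows of $A_i$. Then $X=[\frac12,\frac12+v]^n$. For $x\in X$, we have $X_i(x_{-i})=B$, and $x_i$ lies in the interior of $B$. Thus every GNE belongs to $\mc K_0$. By \eqref{eq:first} with $r=1/2$, we have $\E|\mc K_0|\le2^{-n}$.
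\end{proof}

\section{Box constraints in every degree}\label{sec:box}

The equilibria of Section~\ref{sec:main} come from the many zeros of $F$. For $d=2$, the system $F=0$ is linear, so a different argument is needed in low degrees. We use faces of the cube whose dimension is slightly below $\sqrt n$.

\begin{theorem}\label{thm:box}
Fix $d\ge2$ and $\nu\ge1$. Let the objectives be given by \eqref{eq:model}, and let $X_i(x_{-i})=B$ for all $i$ and $x_{-i}$. With high probability, the game has a pure Nash equilibrium.
\end{theorem}

The count of vertices behind the proof is familiar from asymmetric spin glasses \cite{GRY}. For $d=2$, we also use the small subgraph conditioning method \cite{RW,Jan}. Its use with cycles of a dense Gaussian matrix appears in \cite{ALS}.

\subsection{Candidate points}
Let $k\coloneqq\lfloor\sqrt{n/\log n}\rfloor$. Note that $k=o(\sqrt n)$, while $\sqrt n=o(k\log n)$. We redefine $\mu,\mc F,T_x,p_x,Z$ and good points for this section.

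A random \emph{candidate} $x$ is drawn as follows. Choose $k$ players uniformly, and let $L=L(x)$ consist of their first coordinates. For $\ell\in L$, choose $x_\ell$ uniformly in $[-\frac12,\frac12]$. For $\ell\notin L$, choose $x_\ell$ uniformly in $\{-1,1\}$. All these choices are independent. Let $\mu$ be the law of $x$.

Let $\mc F$ be generated by all $G_{i,\alpha}$ with $|\alpha|\ge2$. Call $x$ \emph{good} if
\[
|\xi_{i,\alpha}(x)|\le\log n\ \text{ whenever }|\alpha|\ge2,\qquad\sum_i\sum_{|\alpha|=2}|\xi_{i,\alpha}(x)|\le\nu n .
\]
Define the margins
\[
\gamma_i(x)\coloneqq\frac\Gamma{\sqrt n}\Big(1+\sum_{|\alpha|=2}|\xi_{i,\alpha}(x)|\Big).
\]
Since $R_i^2=n+O(k)$, we can choose $\Gamma=\Gamma(d,\nu)$ so that, for good $x$, all first and second partial derivatives of $h_i(\cdot;x)$ are bounded by $\gamma_i(x)/(8\nu)$ on $B$. For good $x$, we also have $\gamma_i(x)=O(n^{-1/2}\log n)$ and $\sum_i\gamma_i(x)=O(\sqrt n)$.

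Let $T_x$ be the event that
\[
|\Phi_\ell(x)|\le\eps\quad(\ell\in L),\qquad-x_\ell\,\xi_\ell(x)\ge\gamma_i(x)\quad(\ell\notin L).
\]
Given $\mc F$, these $n$ conditions are independent. For good $x$,
\begin{equation}\label{eq:px2}
p_x\coloneqq\pr(T_x\mid\mc F)\ge\eps^k2^{-n}e^{-O(\sqrt n)} .
\end{equation}
Let $c_*$ be the probability that a standard normal variable is at least one. Put
\[
\chi(x)\coloneqq c_*^{-k}\prod_{(i,1)\in L}\one[\xi_{i,2e_1}(x)\ge1],\qquad
Z\coloneqq\int\chi(x)\frac{\one[x\text{ is good}]\,\one[T_x]}{p_x}\,d\mu(x).
\]
Given $\chi(x)>0$, the point $x$ is good with probability $1-o(1)$. Hence $\E Z=1-o(1)$.

\begin{lemma}\label{lm:NE}
For every fixed $t>0$, the probability that $Z\ge t$ and the game has no equilibrium tends to zero.
\end{lemma}
\begin{proof}
On $\mc E$, the points $x$ that are not $L(x)$-correctable contribute at most $e^{O(n)-n^2}$ to $Z$ in expectation, by Lemma~\ref{lm:exact} and \eqref{eq:px2}. So it suffices to prove the following. If $\mc E$ and $T_x$ hold, $x$ is good and $L(x)$-correctable, and $\chi(x)>0$, then the correction $x^*$ is an equilibrium.

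Clearly $x^*\in B^N$. Fix $i$, and put $\gamma=\gamma_i(x)$ and $\phi(z)\coloneqq f_i(z,x^*_{-i})/(\sqrt d\,R_i(x)^{d-1})$. Passing from $x$ to $x^*$ changes the first and second derivatives by at most $n^{O(1)}\delta$. So all second partial derivatives of $\phi$ are bounded by $\gamma/(4\nu)$ on $B$. For $(i,a)\notin L$, we have $-x_{i,a}\,\partial_a\phi(x_i^*)\ge\gamma/2$. If $(i,1)\in L$, then $\partial_1\phi(x_i^*)=0$, and on $B$,
\[
\partial_1^2\phi\ge\sqrt{2(d-1)}/R_i-O(n^{-1}\log n)>0 .
\]
For $z\in B$, let $s\coloneqq\sum_{a:(i,a)\notin L}|z_a-x^*_{i,a}|$. In Taylor's formula at $x_i^*$, the linear term is at least $\gamma s/2$. The remainder is at least $-\frac\gamma{4\nu}\cdot2\nu s$. Hence $\phi(z)\ge\phi(x_i^*)$.
\end{proof}

\subsection{The second moment}
Let $\beta\coloneqq\sqrt{2/\pi}$ and $\Omega\coloneqq e^{-\beta^2}/(1-\beta^2)$.

\begin{lemma}\label{lm:second}
We have $\limsup\E Z^2\le1$ for $d\ge3$, and $\limsup\E Z^2\le\Omega$ for $d=2$.
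\end{lemma}
\begin{proof}
Consider candidates $x,y$ with sets $L,L'$. Let $\sum'$ and $\prod'$ run over the $n'=n-O(k)$ coordinates outside $L\cup L'$. Put $S\coloneqq\sum'x_\ell y_\ell$ and $q\coloneqq S/n$. Given $L$ and $L'$, the terms of $S$ are independent uniform signs. The correlation of $\xi_\ell(x)$ and $\xi_\ell(y)$ is
\[
\rho_i=\langle u_i(x),u_i(y)\rangle^{d-1},\qquad\text{where}\quad\langle u_i(x),u_i(y)\rangle=q+O(k/n).
\]
Let $r(x,y)\coloneqq\pr(T_x\cap T_y\mid\mc F)/(p_xp_y)$ if both points are good, and let $r(x,y)\coloneqq0$ otherwise. Then
\[
\E Z^2=\iint\E[\chi(x)\chi(y)r(x,y)]\,d\mu(x)\,d\mu(y).
\]

We begin with two general bounds. Put $b_i\coloneqq\frac2\pi\arcsin\rho_i$. If the margins are dropped, the two conditions at $\ell\notin L\cup L'$ hold with probability $(1+x_\ell y_\ell b_i)/4$. Together with Lemma~\ref{lm:two} and \eqref{eq:px2}, this gives
\begin{equation}\label{eq:crude}
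\chi(x)\chi(y)r(x,y)\le e^{O(\sqrt n)}\,{\prod}'(1+x_\ell y_\ell b_i)\prod_{\ell\in L\cap L'}\vs_i^{-1}.
\end{equation}
Next, choose $\kappa\in\{-1,1\}$ with $\kappa S\ge0$. Then
\begin{equation}\label{eq:dist}
\|y-\kappa x\|\le3\sqrt n\,\Delta,\qquad\|(y-\kappa x)_{-i}\|\le3\sqrt n\,\Delta_i .
\end{equation}
Indeed, there is a real $t$ with $\|y-tx\|\le\sqrt{n+1}\,\Delta$. At least $n/3$ coordinates satisfy $y_\ell=\kappa x_\ell=\pm1$, so $|t-\kappa|\sqrt{n/3}\le\sqrt{n+1}\,\Delta$. The triangle inequality gives the first bound. The same argument without the $i$th block gives the second one.

Choose a small $c_0\in(0,1/10)$ such that $3h\log(e/(3h))\le\sqrt h/8$ for $0<h\le2c_0$. We distinguish four cases.

\emph{Case 1: $n\Delta^2\le n^{1/4}$.}
Fix $x$. The \emph{pattern} of $y$ consists of $L'$ and the signs of $y$ outside $L'$. By \eqref{eq:dist}, it differs from the pattern of $\kappa x$ in $O(n^{1/4})$ coordinates. So there are $e^{o(k)}$ possible patterns. Each has $\mu$-measure
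\[
\binom Nk^{-1}2^{k-n}\le e^{O(k)}(k/n)^k2^{-n}.
\]
Fix one of them, and let $k'\coloneqq|L\cap L'|\in[k/2,k]$. Write the subvector $(y-\kappa x)_{L\cap L'}$ as $3\sqrt n\,t\,\omega$, with $0\le t\le1$ and $\|\omega\|=1$. Let $\Pi_\ell$ set the $\ell$th coordinate to zero. Each player owns at most one coordinate of $L$, so \eqref{eq:dist} gives $\vs_i\ge\max\{\eps,t\}\|\Pi_\ell\omega\|$ for $\ell\in L\cap L'$.

The unit sphere in $\re^{k'}$ has area $e^{O(k)}(k')^{-k'/2}$. Polar coordinates and Lemma~\ref{lm:angular} with $b=1$ give
\[
\int\prod_{\ell\in L\cap L'}\vs_i^{-1}\,dy_{L'}
\le e^{O(k)}\Big(\frac n{k'}\Big)^{k'/2}\int_0^1\frac{t^{k'-1}\,dt}{\max\{\eps,t\}^{k'}}
\le e^{O(k)}\Big(\frac nk\Big)^{k/2}.
\]
The first product in \eqref{eq:crude} is at most $2^n$. Thus this case contributes at most
\[
e^{O(\sqrt n)}(k/n)^{k/2}\le\exp\big(O(\sqrt n)-\tfrac14k\log n\big)=o(1).
\]

\emph{Case 2: $n^{1/4}<n\Delta^2\le c_0n$.}
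Here and in Case 3, the last product in \eqref{eq:crude} is at most $n^k$, by \eqref{eq:close}. Let $H\coloneqq\lceil n\Delta^2\rceil$. By \eqref{eq:dist}, the signs of $y$ and $\kappa x$ outside $L\cup L'$ differ in at most $3H$ places. The pairs with a given $H$ therefore have measure at most
\[
2^{1-n'}(en/(3H))^{3H}\le2^{1-n'}e^{\sqrt{nH}/8}.
\]
Since $1+|b_i|\le2(1-\Delta_i/\pi)$, the first product in \eqref{eq:crude} is at most $2^{n'}e^{-\sqrt{nH}/4}$. Summing over $H$, we get a contribution of at most $\exp(O(k\log n)-n^{5/8}/8)=o(1)$.

\emph{Case 3: $\Delta^2>c_0$ and $|q|>n^{-1/5}$.}
Fix $L,L'$ and the value of $t\coloneqq S/n'$. Here $|t|$ is bounded away from one. Put $b\coloneqq\frac2\pi\arcsin(t^{d-1})$. Then $b_i=b+O(k/n)$, and $|b|\le(1-c)|t|$ for a constant $c>0$. Replacing all $b_i$ by $b$ changes \eqref{eq:crude} by a factor $e^{O(k)}$.

The integral of $\prod'(1+x_\ell y_\ell b)$ over $\{S=tn'\}$ is the probability that $n'$ independent signs of mean $b$ have sum $tn'$. By Hoeffding's inequality, it is at most $e^{-n'c^2t^2/2}$. Since $k\log n=o(n^{3/5})$, the sum over all $t$ contributes $o(1)$.

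\emph{Case 4: $|q|\le n^{-1/5}$.}
For good $x,y$, write $r(x,y)=\prod_\ell r_\ell$, with one factor for each coordinate. Note that $\rho_i=O(|q|+k/n)$. If $\ell\in L\cup L'$, one of the two conditions puts a normal variable in a subinterval of $[-1,1]$. The other condition is of the same kind, or is a half-line of probability at least $1/3$. Conditioning on the first variable gives $r_\ell=1+O(|\rho_i|)$.

For a standard normal $\xi$ and small $\gamma\ge0$, we have
\[
\E[\xi\mid\xi\ge\gamma]=\beta+O(\gamma),\qquad\E[\xi^2-1\mid\xi\ge\gamma]=O(\gamma).
\]
Let $a_i$ be the product of the first of these expectations at $\gamma_i(x)$ and at $\gamma_i(y)$. Thus $a_i=\beta^2+O(n^{-1/2}\log n)$. For $\ell\notin L\cup L'$, expand the two normalized indicator functions in Hermite polynomials. Their $L^2$ norms are bounded, so Mehler's formula gives
\[
r_\ell=1+\rho_ia_ix_\ell y_\ell+O\big(\rho_i^2n^{-1}\log^2n+|\rho_i|^3\big).
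\]
Since $k=o(\sqrt n)$, we have $k|q|+k^2/n=o(1+nq^2)$. Hence
\begin{equation}\label{eq:logr}
\log r(x,y)\le{\sum}'\rho_ia_ix_\ell y_\ell-\frac{\beta^4}2{\sum}'\rho_i^2+o(1+nq^2).
\end{equation}
We also have $\E[\chi(x)\chi(y)]\le c_*^{-|L\cap L'|}$. The average of this bound over $L,L'$ is at most $e^{O(k^2/N)}=1+o(1)$. Uniformly in $L,L'$, the variable $\sqrt n\,q$ converges in law to a standard normal variable. The mean of $e^{tnq^2}$ is at most $(1-2t)^{-1/2}$ for $0\le t<1/2$. This justifies the limits taken below.

If $d\ge3$, then $\rho_i=q^{d-1}+O(k|q|/n+k^2/n^2)$. The first sum in \eqref{eq:logr} is $\beta^2nq^d+o(1+nq^2)=o(1+nq^2)$. So this case contributes at most $1+o(1)$.

If $d=2$, then the margins, the numbers $a_i$ and the property of being good do not depend on $x$ or $y$. Moreover,
\[
\rho_i=\frac{1+x^Ty-x_i^Ty_i}n+O\Big(\frac{k|q|}n+\frac{k^2}{n^2}\Big).
\]
Put $S'\coloneqq\sum'(a_i-\beta^2)x_\ell y_\ell$ and $V\coloneqq\frac1n\sum_i(x_i^Ty_i)^2$. Then \eqref{eq:logr} becomes
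\[
\log r(x,y)\le\Big(\beta^2-\frac{\beta^4}2\Big)nq^2-\beta^2V+O\big((|q|+k/n)|S'|\big)+o(1+nq^2).
\]
The right side is always $O(n^{3/5})$, and $\chi(x)\chi(y)\le e^{O(k)}$. Given $\mc F$, the pairs with $|S'|>n^{2/5}$ have measure at most $e^{-n^{7/10}}$, by Hoeffding's inequality. They contribute $o(1)$. For the remaining pairs, the term with $S'$ is $o(1+nq^2)$. Finally, $V\ge0$, $V\to1$ in probability, and $\beta^2-\beta^4/2<1/2$. So this case contributes at most
\[
e^{-\beta^2}(1-2\beta^2+\beta^4)^{-1/2}+o(1)=\Omega+o(1).\qedhere
\]
\end{proof}

\subsection{Quadratic objectives}
For $d=2$, the bound $\Omega$ exceeds one. We show that the excess is explained by traces of the interaction matrix. Identify each linear form $G_\ell$ with its coefficient vector in $\re^{n+1}$. Let $M$ be the $n\times n$ matrix whose $\ell$th row consists of the last $n$ entries of $G_\ell/\sqrt n$. The entries of $\sqrt n\,M$ are independent standard normal variables. Put
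\[
Y_j\coloneqq\frac{\tr M^j-\E\tr M^j}{\sqrt j},\qquad\theta_j\coloneqq\frac{(-\beta)^j}{\sqrt j}\qquad(j\ge2).
\]
By \cite[Theorem~1.1]{NP}, the vector $(Y_2,\ldots,Y_J)$ converges in law to a standard normal vector for each fixed $J$. Note that $\exp(\sum_{j\ge2}\theta_j^2)=\Omega$.

\begin{lemma}\label{lm:shift}
Let $d=2$. Given $\mc F$ and $T_x$, the vector $(Y_j-\theta_j)_{2\le j\le J}$ converges in law to a standard normal vector. This is uniform over all candidates $x$ and all outcomes of $\mc F$ for which $x$ is good.
\end{lemma}
\begin{proof}
Here $O_{\pr}$ and $o_{\pr}$ denote bounds in probability. The conditional law is realized by
\[
G_\ell=G_\ell^0+\big(\zeta_\ell-\langle G^0_\ell,u_i(x)\rangle\big)u_i(x),
\]
where the $G^0_\ell$ are standard normal vectors, $\zeta_\ell$ has the conditional law of $\xi_\ell(x)$, and all of them are independent. We have $\|\zeta\|=O_{\pr}(\sqrt n)$ and $x^T\zeta/n=-\beta+o_{\pr}(1)$. Let $M_0$ be formed from the $G_\ell^0$, so that $\|M_0\|=O_{\pr}(1)$. Then
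\[
M=M_0+vx^T/n-D,\qquad v_\ell\coloneqq\frac{\sqrt n}{R_i}\big(\zeta_\ell-\langle G_\ell^0,u_i(x)\rangle\big),
\]
where $D$ consists of the $N$ diagonal blocks of $vx^T/n$. Here $\|v-\zeta+M_0x\|=o_{\pr}(\sqrt n)$, and the Frobenius norm of $D$ is $O_{\pr}(n^{-1/2})$.

For fixed $s\ge1$, each entry of $M_0^s$ has second moment $O(1/n)$, because every pairing in Wick's formula leaves at most $s-1$ free indices. This has two consequences. First, the block diagonal part of $M_0^{j-1}$ has Frobenius norm $O_{\pr}(1)$, so $\tr(M_0^{j-1}D)=o_{\pr}(1)$ for $j\ge2$. Second, by orthogonal invariance, $a^TM_0^sa'=o_{\pr}(1)$ for unit vectors $a,a'$ that are independent of $M_0$. Hence $x^TM_0^sv/n$ tends to $0$ for $s\ge1$, and to $-\beta$ for $s=0$.

Expand $\tr M^j$ in the three summands of $M$. Terms with two or more factors $D$ are $O_{\pr}(1/n)$. Terms with both $D$ and $vx^T/n$ have rank at most one and norm $o_{\pr}(1)$. Terms with one $D$ and otherwise only $M_0$ were treated above. Apart from $\tr M_0^j$, each remaining term is a product of numbers $x^TM_0^sv/n$. Therefore $\tr M^j=\tr M_0^j+(-\beta)^j+o_{\pr}(1)$.
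\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
By Lemma~\ref{lm:NE}, it suffices to show that
\begin{equation}\label{eq:goal}
\lim_{t\downarrow0}\ \limsup_{N\to\infty}\pr(Z<t)=0 .
\end{equation}
For $d\ge3$, Lemma~\ref{lm:second} gives $Z\to1$ in $L^2$, and \eqref{eq:goal} follows.

Let $d=2$, and fix $J\ge2$. Put $Y\coloneqq(Y_2,\ldots,Y_J)$, and let $g$ be a standard normal vector of the same length. For $b\ge1$, define
\[
W(y)\coloneqq\exp\Big(\sum_{j=2}^J\big(\theta_jy_j-\theta_j^2/2\big)\Big),\qquad W_b\coloneqq\min\{W,b\}.
\]
By the definition of $Z$ and Lemma~\ref{lm:shift},
\[
\E[Z\,W_b(Y)]\to\E\,W_b(g+\theta)=\E[W(g)W_b(g)],\qquad\theta\coloneqq(\theta_2,\ldots,\theta_J).
\]
Together with Lemma~\ref{lm:second}, this gives
\[
\limsup_{N\to\infty}\E(Z-W_b(Y))^2\le\Omega-2\,\E[W(g)W_b(g)]+\E\,W_b(g)^2 .
\]
As $b\to\infty$, the right side tends to $\eta_J\coloneqq\Omega-\exp(\sum_{j=2}^J\theta_j^2)$. Hence, for $0<t<1/2$,
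\[
\limsup_{N\to\infty}\pr(Z<t)\le\pr(W(g)\le2t)+\eta_J/t^2\le2t\,\Omega+\eta_J/t^2 .
\]
The last step uses $\E[1/W(g)]=\exp(\sum_{j=2}^J\theta_j^2)\le\Omega$. Since $\eta_J\to0$ as $J\to\infty$, we obtain \eqref{eq:goal}.
\end{proof}

\section{Conclusion and Discussions}\label{sec:con}

For games with many players, bounded strategies and the Gaussian objectives \eqref{eq:model}, a lower bound on the volume of the feasible set can take the place of convexity in the existence theory. Under Assumption~\ref{as:main} and \eqref{eq:cond}, nonexistence has vanishing probability. For quasi-linear constraints, a single branch then contains an equilibrium with high probability. If \eqref{eq:cond} holds with a constant larger than $K$, the list of all GNEs is exponentially long with high probability, so no method can output it in polynomial time.

The results have several restrictions. They are asymptotic in $N$, with $d$ and $\nu$ fixed, and they say nothing about games with few players. The constant $K$ is large and has not been optimized. Equality constraints are excluded, since they make the volume zero. The proofs use the distribution \eqref{eq:model}, in which each objective depends on all players and is nearly linear in the player's own strategy at a typical point. They do not give an efficient algorithm for finding an equilibrium.

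Two questions remain open. The first is whether Theorem~\ref{thm:box} extends from the cube to arbitrary polytopes in every degree. The second concerns the volume condition. The example in Theorem~\ref{thm:upper}(ii) uses unshared constraints on the strategies of other players, and we do not know whether \eqref{eq:cond} is needed when all constraints are shared.

\begin{thebibliography}{99}

\bibitem{ALS} E.~Abbe, S.~Li and A.~Sly, Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, \emph{Proceedings of FOCS 2021}.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang, Improved bounds for the sunflower lemma, \emph{Ann. of Math.} 194 (2021).

\bibitem{AW} J.-M.~Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BG} Yu.~Brudnyi and M.~Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR-Izv.} 7 (1973).

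\bibitem{CNTZ} J.~Choi, J.~Nie, X.~Tang and S.~Zhong, Generalized Nash equilibrium problems with quasi-linear constraints, arXiv:2405.03926.

\bibitem{Deb} G.~Debreu, A social equilibrium existence theorem, \emph{Proc. Natl. Acad. Sci. USA} 38 (1952).

\bibitem{Dre} M.~Dresher, Probability of a pure equilibrium point in $n$-person games, \emph{J. Combin. Theory} 8 (1970).

\bibitem{FK} F.~Facchinei and C.~Kanzow, Generalized Nash equilibrium problems, \emph{Ann. Oper. Res.} 175 (2010).

\bibitem{GRY} H.~Gutfreund, J.~D.~Reger and A.~P.~Young, The nature of attractors in an asymmetric spin glass with deterministic dynamics, \emph{J. Phys. A} 21 (1988).

\bibitem{Jan} S.~Janson, Random regular graphs: asymptotic distributions and contiguity, \emph{Combin. Probab. Comput.} 4 (1995).

\bibitem{JTZZ} Z.~Jing, X.~Tang, W.~Zhao and G.~Zhou, Second-order optimality conditions and local solutions for generalized Nash equilibrium problems of polynomials, arXiv:2612.35080.

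\bibitem{McL} A.~McLennan, The expected number of Nash equilibria of a normal form game, \emph{Econometrica} 73 (2005).

\bibitem{NRT} J.~Nie, K.~Ranestad and X.~Tang, Algebraic degrees of generalized Nash equilibrium problems, arXiv:2208.00357.

\bibitem{NT} J.~Nie and X.~Tang, Nash equilibrium problems of polynomials, \emph{Math. Oper. Res.} 49 (2024).

\bibitem{NTZ} J.~Nie, X.~Tang and S.~Zhong, Rational generalized Nash equilibrium problems, \emph{SIAM J. Optim.} 33 (2023).

\bibitem{NP} I.~Nourdin and G.~Peccati, Universal Gaussian fluctuations of non-Hermitian matrix ensembles: from weak convergence to almost sure CLTs, \emph{ALEA} 7 (2010); arXiv:1002.1212.

\bibitem{PS} J.-S.~Pang and G.~Scutari, Nonconvex games with side constraints, \emph{SIAM J. Optim.} 21 (2011).

\bibitem{PT} B.~S.~R.~Pradelski and B.~Tarbush, On the existence of pure epsilon-equilibria, arXiv:2502.07585.

\bibitem{RS} Y.~Rinott and M.~Scarsini, On the number of pure strategy Nash equilibria in random games, \emph{Games Econom. Behav.} 33 (2000).

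\bibitem{RW} R.~W.~Robinson and N.~C.~Wormald, Almost all regular graphs are Hamiltonian, \emph{Random Structures Algorithms} 5 (1994).

\bibitem{Ros} J.~B.~Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, \emph{Econometrica} 33 (1965).

\bibitem{SS} M.~Shub and S.~Smale, Complexity of Bezout's theorem II: volumes and probabilities, in \emph{Computational Algebraic Geometry}, Birkh\"auser, 1993.

\bibitem{Sub17} E.~Subag, The geometry of the Gibbs measure of pure spherical spin glasses, \emph{Invent. Math.} 210 (2017).

\bibitem{Sub23} E.~Subag, Concentration for the zero set of large random polynomial systems, arXiv:2303.11924.

\bibitem{Tal} M.~Talagrand, Intersecting random half cubes, \emph{Random Structures Algorithms} 15 (1999).

\bibitem{Wsc} M.~Wschebor, On the Kostlan-Shub-Smale model for random polynomial systems. Variance of the number of roots, \emph{J. Complexity} 21 (2005).

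\end{thebibliography}

\end{document}
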